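# Which Vehicles Learn? Concurrent Learning with an Unknown Powertrain Gain and Incomplete Stored Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—In adaptive platooning, the unknown powertrain time constant is both a parameter to be estimated and a gain in the error dynamics. This work asks whether that gain can decide if the estimates converge. We consider a concurrent learning controller with $m$ parameters, bounded exogenous signals and a fixed set of exact samples. For every rank of the samples, we determine all sets of time constants on which global parameter convergence can fail. With rank at least $m-1$, the time constant is irrelevant. With rank $m-2$, the reciprocals of the failing time constants, if any, are the positive elements of a coset of an additive group, so either all vehicles fail or almost none does. With smaller rank, any countable union of closed sets can occur. The classification is proved for arbitrary positive definite learning gains and for the nonlinear closed loop. The dependence on the time constant disappears for band-limited signals.

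**Index Terms**—Longitudinal platooning, concurrent learning, parameter convergence, unknown input gain.

## I. Introduction

Cooperative Adaptive Cruise Control can be designed so that the spacing error of a vehicle is decoupled from the motion of its predecessor [3]. The decoupling controller depends on the powertrain time constant, which has motivated designs based on Model Reference Adaptive Control (MRAC) [4]. Wen, Liu, Wang and Baldi [1] reduced the adaptation to one parameter and added Concurrent Learning (CL) [5]. They showed that one nonzero stored sample gives convergence without Persistence of Excitation (PE), even though the time constant also enters the error dynamics as an unknown gain. A composite design with a similar guarantee appears in [2].

In those results the recorded data have full rank, and the unknown gain is harmless. If the vehicle has further uncertain coefficients, a few samples need not have full rank, and current data must supply the rest. This raises a question: *can two vehicles with the same controller, the same recorded directions and the same driving conditions have different learning outcomes only because their time constants differ?*

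The classical conditions give no sign of such an effect. The PE conditions for uniform convergence [6] and the spectral conditions in [7] do not involve the gain. Beyond PE, the closest work is by Barabanov and Ortega [8], who give a sufficient, nearly necessary condition for asymptotic stability of the MRAC error system. Generalized excitation conditions for gradient flows are studied in [9], and data requirements for MRAC in [10].

The main contribution of this work is a complete description of how convergence can depend on the gain. It is governed by the number $d$ of parameter directions missing from the stored data, and it changes at $d=2$ and again at $d=3$. The proofs borrow regressor swapping [14], averaging for slow adaptation [11], the bracket-and-polynomial method of ensemble control [12], and arguments on absolutely convergent trigonometric series [13, Ch. VI].

Section II states the problem, and Section III reduces it to a linear system. Section IV derives convergence tests for $d\le2$. Section V proves the classification. Examples and conclusions follow in Sections VI and VII.

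## II. Problem Statement

Consider a predecessor $p$ and a follower $f$ with

$$\dot s_f=v_f,\qquad \dot v_f=a_f,\qquad \tau\dot a_f=-a_f+u_f-\kappa^\top w(t). \tag{1}$$

Here $\tau>0$ is unknown, and $w(t)\in\mathbb R^{m-1}$ collects measured exogenous loads with unknown coefficients $\kappa$. The model of [1] is the case $m=1$.

For a headway $h>0$, let $x=[s_p-s_f-hv_f\ \ \ v_p-v_f\ \ \ a_f]^\top$. The reference model of [1] is

$$\dot{\bar x}=\bar A\bar x+\begin{bmatrix}0\\1\\h^{-1}\end{bmatrix}a_p,\qquad 
\bar A=\begin{bmatrix}0&1&-h\\0&0&-1\\k_1&k_2&-h^{-1}-hk_2\end{bmatrix}, \tag{2}$$

with $k_1,k_2>0$. Its characteristic polynomial is $(s+h^{-1})(s^2+hk_2s+hk_1)$. Let $\bar K$ be the last row of $\bar A$, let $B=[0\ 0\ 1]^\top$, and let $\bar A^\top P+P\bar A=-Q<0$. Put $C=B^\top P$. We normalize $CB=1$, which only rescales the learning gains.

The unknown vector is $\theta^*=[\tau\ \ \kappa^\top]^\top$. A stored sample consists of $z_j=[\dot a_f\ \ w^\top]^\top$ and $y_j=u_f-a_f=z_j^\top\theta^*$, recorded at some earlier instant. With $\tilde x=x-\bar x$, the MRAC-CL controller is

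$$u_f=a_f+\hat\theta^\top\phi,\qquad \phi=\begin{bmatrix}\bar Kx+h^{-1}a_p\\ w\end{bmatrix}, \tag{3}$$

$$\dot{\hat\theta}=-\Gamma\Big(\phi\,C\tilde x+\gamma_2\sum_j z_j(z_j^\top\hat\theta-y_j)\Big), \tag{4}$$

where $\Gamma=\Gamma^\top>0$ and $\gamma_2>0$. Define

$$\Omega=\sum_j z_jz_j^\top,\qquad d=\dim\ker\Omega .$$

A *scenario* consists of bounded, piecewise continuous signals $a_p,w$ and an initial value $\bar x(0)$. The follower *learns* in a scenario if $\hat\theta(t)\to\theta^*$ for every $x(0)$ and $\hat\theta(0)$. Otherwise it *fails*.

**Problem:** Fix the design parameters and $\ker\Omega$. Determine all sets

$$\mathcal T=\{\tau>0:\text{ the follower fails}\}$$

that arise as the scenario varies.

**Remark 1** (Relation to the one-parameter design). For $m=1$, the memory term in (4) is a nonnegative multiple of the estimation error, as in the analysis of [1]. The MRAC-CL design of [1] has $d=0$, and its plain MRAC design has $d=1$.

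Set $\theta=(\hat\theta-\theta^*)/\tau$, $G_0=\Gamma/\tau$ and $\Omega_0=\gamma_2\tau\Omega$. The closed loop becomes

$$\dot{\tilde x}=\bar A\tilde x+B\phi^\top\theta,\qquad \dot\theta=-G_0(\phi\,C\tilde x+\Omega_0\theta). \tag{5}$$

Here $\phi=\bar\phi+\mathbf e_1\bar K\tilde x$, where $\mathbf e_i$ denotes a coordinate vector and $\bar\phi$ is the regressor in (3) evaluated at $\bar x$. The signal $\bar\phi$ is bounded and does not depend on $\tau$.

The function $V(\tilde x,\theta)=\tilde x^\top P\tilde x+\theta^\top G_0^{-1}\theta$ satisfies

$$\dot V=-\tilde x^\top Q\tilde x-2\theta^\top\Omega_0\theta. \tag{6}$$

Thus solutions are bounded, and $\tilde x$ and $\Omega\theta$ belong to $\mathcal L_2$. Both tend to zero by Barbalat's lemma. In particular, the spacing error tends to zero whether or not the follower learns.

Below, $M$ denotes a constant that may change from line to line, and $\mathbb P_d$ is the set of symmetric positive definite $d\times d$ matrices.

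## III. Reduction to the Unrecorded Parameters

Assume $d\ge1$, and let the columns of $N$ be an orthonormal basis of $\ker\Omega$. Define the reduced regressor and the *effective gain* by

$$\varphi=N^\top\bar\phi,\qquad G=(N^\top G_0^{-1}N)^{-1}=G_1/\tau,\qquad G_1=(N^\top\Gamma^{-1}N)^{-1}. \tag{7}$$

We will compare (5) with the linear system

$$\dot\xi=\bar A\xi+B\varphi^\top\vartheta,\qquad \dot\vartheta=-G\varphi\,C\xi. \tag{8}$$

For a bounded, piecewise continuous $\varphi$, let $F(\varphi)\subset\mathbb P_d$ be the set of gains for which some solution of (8) does not tend to zero. By the argument used for (6), such a solution has $\xi\in\mathcal L_2$ and $\xi\to0$, while $\vartheta^\top G^{-1}\vartheta$ has a positive limit.

We also use the filtered regressor

$$\dot\psi=-\psi+\varphi,\qquad \psi(0)=0.$$

Replacing $(\vartheta,\varphi,\psi)$ by $(G^{-1/2}\vartheta,G^{1/2}\varphi,G^{1/2}\psi)$ reduces (8) to the case $G=I$. The reduction proceeds in three steps.

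### A. First Step: Perturbations That Preserve Convergence

**Lemma 1.** Let $G\notin F(\varphi)$, $f,v\in\mathcal L_2$ and $\ell_1,\ell_2\in\mathcal L_1$. Then every solution of

$$\dot\xi=\bar A\xi+B\varphi^\top\vartheta+f+\ell_1,\qquad \dot\vartheta=-G\varphi\,C\xi+G\psi v+\ell_2 \tag{9}$$

tends to zero.

*Proof.* Take $G=I$, and first let $\ell_1=\ell_2=0$. Since $CB=1$, the signal $r=C\xi-\psi^\top\vartheta$ obeys

$$\dot r=-r+C(\bar A+I)\xi+\psi^\top\varphi\,C\xi+Cf-|\psi|^2v. \tag{10}$$

The function $W=\xi^\top P\xi+|\vartheta|^2+\varepsilon r^2$ is uniformly comparable to $|(\xi,\vartheta)|^2$, and

$$\dot W=-\xi^\top Q\xi+2\xi^\top Pf+2v(C\xi-r)+2\varepsilon r\dot r .$$

For small $\varepsilon$, the terms quadratic in $(\xi,r)$ are uniformly negative definite. Hence $\dot W\le M(|f|^2+v^2)$.

In particular, the transition matrix of (8) is uniformly bounded forward in time, so $\ell_1,\ell_2$ can be included by variation of constants. A solution of (9) that vanishes at time $T$ is therefore bounded by a constant times the norms of the inputs on $[T,\infty)$. Any other solution differs from it by a solution of (8), which tends to zero. Letting $T\to\infty$ proves the claim. ∎

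### B. Second Step: Removing the Memory and the Nonlinearity

**Lemma 2.** The follower fails if and only if $G_1/\tau\in F(\varphi)$.

*Proof.* Put $E=I-NGN^\top G_0^{-1}$. Since $EN=0$, we have $|Ey|^2\le My^\top\Omega_0y$ for all $y$.

Suppose $G\notin F(\varphi)$. Given a solution of (5), set $\xi=\tilde x$ and $\vartheta=GN^\top G_0^{-1}\theta$. Then $\theta-N\vartheta=E\theta$ belongs to $\mathcal L_2$ and tends to zero. The pair $(\xi,\vartheta)$ solves (9) with $v=0$, $\ell_1=0$ and

$$f=B(\phi^\top\theta-\bar\phi^\top N\vartheta)\in\mathcal L_2,\qquad |\ell_2|\le M|\tilde x|^2 .$$

Lemma 1 gives $\vartheta\to0$, and hence $\theta\to0$.

Conversely, take a nonconvergent solution of (8), scaled so that its supremum norm is $\varepsilon$. Start (5) at time $T$ from $(\xi(T),N\vartheta(T))$. By (6), this solution stays $O(\varepsilon)$, uniformly in $T$.

Let $\Delta_1=\tilde x-\xi$ and $\Delta_2=\theta-N\vartheta$. Using $G_0-NGN^\top=G_0E^\top$, we get

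$$\begin{aligned}
\dot\Delta_1&=\bar A\Delta_1+B\bar\phi^\top\Delta_2+O(\varepsilon|\tilde x|),\\
\dot\Delta_2&=-G_0(\bar\phi\,C\Delta_1+\Omega_0\Delta_2+E^\top\bar\phi\,C\xi)+O(|\tilde x|^2).
\end{aligned}$$

Consequently

$$\frac{d}{dt}V(\Delta_1,\Delta_2)\le-\Delta_1^\top Q\Delta_1-2\Delta_2^\top\Omega_0\Delta_2+M|E\Delta_2||\xi|+M\varepsilon(|\Delta_1|+|\xi|)^2 .$$

For a fixed small $\varepsilon$, the right side is at most $M|\xi|^2$. Thus $V(\Delta_1,\Delta_2)\le M\int_T^\infty|\xi|^2$ for $t\ge T$. Since $\liminf|\vartheta|>0$, a large $T$ gives $\theta\not\to0$.

Finally, (6) gives $|\dot V|\le MV$, so this solution of (5) extends backward to time zero. ∎

### C. Third Step: Removing the Tracking Error

**Lemma 3.** We have $I\in F(\varphi)$ if and only if, on some half-line, there is a locally absolutely continuous curve $z\not\to0$ such that

$$\eta:=\psi^\top z\in\mathcal L_2,\qquad \dot z=-\varphi\eta+\psi v+\ell,\qquad v\in\mathcal L_2,\quad\ell\in\mathcal L_1. \tag{11}$$

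In that case one can choose $z$ with $\ell=0$ and with $|z|$ tending to a positive limit.

*Proof.* Take a nonconvergent solution of (8) with $G=I$. By (10), $r,\dot r\in\mathcal L_2$. The same holds for $\tilde r=r/(1+|\psi|^2)$, so $\tilde r\to0$. For $z=\vartheta+\psi\tilde r$, direct calculation gives

$$\eta=C\xi-\tilde r,\qquad \dot z=-\varphi\eta+\psi(\dot{\tilde r}-\tilde r).$$

Conversely, (11) implies $\dot\eta-\varphi^\top z\in\mathcal L_2+\mathcal L_1$. Hence $(B\eta,z)$ is a nonconvergent solution of (9), and Lemma 1 gives $I\in F(\varphi)$. ∎

## IV. One or Two Unrecorded Parameters

For $d=2$, let $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $a\wedge b=\det[a\ b]$. Define the signed area swept by $\psi$, and a correspondingly rotated regressor:

$$\mathcal A(t)=\frac12\int_0^t\psi\wedge\dot\psi\,ds,\qquad \chi_G(t)=e^{\mathcal A(t)JG}\psi(t).$$

**Theorem 1.** Let $\varphi$ be bounded and piecewise continuous, with $d\in\{1,2\}$. If $\psi\in\mathcal L_2$, then $F(\varphi)=\mathbb P_d$. If $\psi\notin\mathcal L_2$, then:

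1. For $d=1$, $F(\varphi)$ is empty.
2. For $d=2$, choose $t_k$ with $\int_0^{t_k}|\psi|^2=k$. Then $G\in F(\varphi)$ if and only if

$$\sum_k\det\int_{t_k}^{t_{k+2}}\chi_G\chi_G^\top\,dt<\infty. \tag{12}$$

*Proof.* We first treat $G=I$.

Let $d=1$. If $I\in F(\varphi)$, Lemma 3 gives $\psi z\in\mathcal L_2$ with $|z|$ tending to a positive limit, so $\psi\in\mathcal L_2$. If $\psi\in\mathcal L_2$, then $z=e^{-\psi^2/2}$ satisfies (11) with $v=\eta$ and $\ell=0$. The condition $\psi\in\mathcal L_2$ is unchanged by scaling, which settles all gains.

Let $d=2$. Write $f\equiv g$ when $f-g=|\psi|v$ for some $v\in\mathcal L_2$. For a locally absolutely continuous angle $\alpha(t)$, put $n(\alpha)=[\cos\alpha\ \ \sin\alpha]^\top$ and

$$p=\psi^\top n,\qquad q=\psi^\top Jn,\qquad \varphi_\parallel=\varphi^\top n,\qquad \varphi_\perp=\varphi^\top Jn .$$

Then

$$\dot p=\varphi_\parallel-p+q\dot\alpha,\qquad \dot q=\varphi_\perp-q-p\dot\alpha,\qquad 2\dot{\mathcal A}=p\varphi_\perp-q\varphi_\parallel,$$

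and therefore

$$\frac{d}{dt}\Big(\mathcal A+\frac{pq}2\Big)=p\varphi_\perp-pq+\frac{q^2-p^2}2\,\dot\alpha. \tag{13}$$

We show that the following conditions are equivalent, with angles defined on some half-line:

- (a) $I\in F(\varphi)$.
- (b) Some $\alpha$ has $p\in\mathcal L_2$ and $\dot\alpha\equiv-p\varphi_\perp$.
- (c) Some $\alpha$ has $p\in\mathcal L_2$ and $\dot\alpha+\dot{\mathcal A}\equiv0$.

*(a) implies (b).* Write the curve of Lemma 3, with $\ell=0$, as $z=|z|n(\alpha)$. Take the component of (11) along $Jn$.

*(b) implies (a).* Here $\dot\alpha\in\mathcal L_2$, and $\dot\alpha=-p\varphi_\perp+pv_1+qv_2$ for some $v_1,v_2\in\mathcal L_2$. Put $z=e^{-p^2/2}n(\alpha)$. Using $qJn=\psi-pn$, we find

$$\dot z=-\varphi\,\psi^\top z+\psi\,e^{-p^2/2}v_2+\ell,$$

where every term of $\ell$ is $p$ times an $\mathcal L_2$ signal. Lemma 3 applies.

*(b) implies (c).* Replace $\alpha$ by $\alpha+pq/2$. This changes $p$ by $O(|p|)$. The required relation follows from (13) and $\dot\alpha\in\mathcal L_2$.

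*(c) implies (b).* Now $\dot\alpha\in\mathcal L_\infty+\mathcal L_2$, so $p\dot\alpha\in\mathcal L_2$. Equation (13) gives

$$\frac12\frac d{dt}(pq)\equiv p\varphi_\perp+\Big(1+\frac{|\psi|^2}2\Big)\dot\alpha .$$

Hence $\alpha'=\alpha-pq/(2+|\psi|^2)$ satisfies

$$\dot\alpha'\equiv-\frac{p\varphi_\perp}{1+|\psi|^2/2}\equiv-p\varphi_\perp .$$

Replacing $\alpha$ by $\alpha'$ changes both $p$ and $p\varphi_\perp$ by $O(|\psi||p|)$. Thus (b) holds for $\alpha'$.

With $\beta=\alpha+\mathcal A$ and $\chi=\chi_I$, condition (c) becomes

$$\chi^\top n(\beta)\in\mathcal L_2,\qquad \dot\beta=|\chi|v,\qquad v\in\mathcal L_2. \tag{14}$$

If $\psi\in\mathcal L_2$, this holds with $\beta=0$.

Otherwise, take any partition for which $\int_{t_k}^{t_{k+1}}|\chi|^2$ is bounded above and away from zero. Let $\lambda_k$ be the smallest eigenvalue of $\int_{t_k}^{t_{k+2}}\chi\chi^\top$. It is uniformly comparable to the determinant. We claim that (14) is solvable exactly when $\sum\lambda_k<\infty$.

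If (14) holds, test this matrix on $n(\beta(t_k))$. The Cauchy–Schwarz inequality gives

$$\lambda_k\le M\int_{t_k}^{t_{k+2}}\big((\chi^\top n(\beta))^2+v^2\big)\,dt,$$

which is summable.

Conversely, let $\sum\lambda_k<\infty$. Choose eigenvectors $n(\beta_k)$ for $\lambda_k$ with $|\beta_k-\beta_{k-1}|\le\pi/2$. Square the inequality

$$|\chi|\,|\sin(\beta_k-\beta_{k-1})|\le|\chi^\top n(\beta_k)|+|\chi^\top n(\beta_{k-1})|$$

and integrate over $[t_k,t_{k+1}]$. This yields $(\beta_k-\beta_{k-1})^2\le M(\lambda_k+\lambda_{k-1})$. On that interval, interpolate $\beta$ from $\beta_{k-1}$ to $\beta_k$ linearly in the variable $\int|\chi|^2$. The resulting angle satisfies (14).

For general $G$, apply the above to $G^{1/2}\varphi$. The area becomes $\sqrt{\det G}\,\mathcal A$. Since $G^{1/2}JG^{1/2}=\sqrt{\det G}\,J$, the rotated regressor becomes $G^{1/2}\chi_G$. The partition in the statement is admissible for it, and each determinant is multiplied by $\det G$. This proves (12). ∎

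**Remark 2** (How the gain acts). An oscillating regressor dissipates the parameter error, but it also rotates that error by an angle proportional to the gain and to the swept area. The gain therefore decides which component of the error is exposed to later excitation. With one unrecorded parameter, no rotation is possible.

## V. Classification of the Failing Gains

We first construct regressors with a prescribed effect on all gains at once.

### A. Attainable Operations

Use the coordinates $(P^{1/2}\xi,G^{-1/2}\vartheta)$. In them, the transition matrix $\Phi_G(t,s)$ of (8) has norm at most one for $t\ge s$.

A *block* is a regressor $\varphi=\sigma'''$ on $[0,T]$, where $T\ge1$ and $\sigma$ is smooth with compact support in $(0,T)$. A continuous map $U:\mathbb P_d\to\mathbb R^{d\times d}$ is *attainable* if, for every compact $K\subset\mathbb P_d$, integer $k$ and $\varepsilon>0$, some block satisfies

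$$\|\sigma\|_{C^k}\le\varepsilon,\qquad \sup_{G\in K}\big\|\Phi_G(T,0)-\operatorname{diag}(0,U(G))\big\|\le\varepsilon .$$

The identity is attainable by a long zero block. Products of attainable maps are attainable by concatenation, and so are locally uniform limits.

For $u\ne0$, write $n_u=G^{-1/2}u/|G^{-1/2}u|$. Also put

$$\Pi=n_{\mathbf e_1}n_{\mathbf e_1}^\top,\qquad S_{ij}=G^{1/2}(\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top)G^{1/2}.$$

**Lemma 4.** The following maps are attainable:

1. $\exp(-G^{1/2}bb^\top G^{1/2})$, for $b\in\mathbb R^d$.
2. $\exp(cS_{ij})$, for $c\in\mathbb R$ and $i\neq j$.
3. $n_un_{u'}^\top$, for $u,u'\neq0$, if $d\ge2$.
4. $f\,\Pi$, for every continuous $f:\mathbb P_d\to[0,1]$, if $d\ge3$.

*Proof.* Let $Z(s)=C(sI-\bar A)^{-1}B$. The Lyapunov equation gives $\operatorname{Re}Z(\mathrm i\omega)>0$, and $CB=1$ gives $\omega Z(\mathrm i\omega)\to-\mathrm i$ as $\omega\to\infty$.

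*Averaging.* Fix $b\in\mathbb C^d$ and $\omega,s>0$. Apply $\varphi=\varepsilon\zeta$ for time $T=s/\varepsilon^2$, where $\zeta=\sqrt2\operatorname{Re}(be^{\mathrm i\omega t})$. Let $X$ be the periodic solution of $\dot X=\bar AX+B\zeta^\top$. Then $\zeta CX=H+\dot Y$, where $Y$ is periodic and

$$H=\operatorname{Re}\big(Z(\mathrm i\omega)\,\bar bb^\top\big).$$

For some $\mu>0$, uniformly over $G\in K$ and initial states of norm at most one, we obtain successively

$$\xi=O(e^{-\mu t}+\varepsilon),\qquad \dot\vartheta=O(\varepsilon e^{-\mu t}+\varepsilon^2),\qquad \xi-\varepsilon X\vartheta=O(e^{-\mu t}+\varepsilon^3).$$

Thus $\vartheta'=(I+\varepsilon^2GY)\vartheta$ satisfies

$$\dot\vartheta'=-\varepsilon^2GH\vartheta'+O(\varepsilon e^{-\mu t}+\varepsilon^4).$$

It follows that $\xi(T)=O(\varepsilon)$ and $\vartheta(T)=e^{-sGH}\vartheta(0)+O(\varepsilon)$.

To obtain a block, cut off the sinusoidal third antiderivative of $\varphi$ smoothly on the first and last unit intervals. This changes $\Phi_G(T,0)$ by $O(\varepsilon)$ and gives $\|\sigma\|_{C^k}=O(\varepsilon)$. Hence $\exp(-sG^{1/2}HG^{1/2})$ is attainable.

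*Items 1 and 2.* A real $b$ gives item 1. For item 2, take $b=\mathbf e_j+\mathrm i\mathbf e_i$ and $s=c\omega$ with $c>0$, and let $\omega\to\infty$. Exchanging $i$ and $j$ gives the other sign.

*Item 3.* Apply item 1 to multiples of an orthonormal basis of $u^\perp$. By the Lie product formula,

$$\exp\big(-sG^{1/2}(I-uu^\top/|u|^2)G^{1/2}\big)$$

is attainable. Its limit as $s\to\infty$ is $n_un_u^\top$. Now multiply these projectors at $L$ equally spaced points of a circular arc from $u'/|u'|$ to $u/|u|$. Consecutive inner products equal $1-O(L^{-2})$, so the product tends locally uniformly to $n_un_{u'}^\top$.

*Item 4.* Let $\mathfrak L$ be the set of continuous skew-symmetric maps $S(G)$ such that $e^{tS}$ is attainable for every real $t$. By the product and commutator formulas, $\mathfrak L$ is a Lie algebra, closed under locally uniform limits. It contains every $S_{ij}$. We show that it contains every continuous skew-symmetric map.

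Fix distinct indices $i,j,k$, and put $g_a=G^{1/2}\mathbf e_a$. Let $\mathfrak L_{ijk}$ consist of the elements of $\mathfrak L$ that lie pointwise in the span of $S_{ij},S_{jk},S_{ki}$. Identify this span with the oriented three-dimensional space spanned by $g_i,g_j,g_k$, so that brackets become cross products. Then $S_{ij}$ corresponds to $g_j\times g_i$.

The continuous scalar functions whose multiplication preserves $\mathfrak L_{ijk}$ form a closed algebra $\mathcal R$ with unit. The identity

$$\sum_{\mathrm{cyc}(X_1,X_2,X_3)}X_1\times\big((X_2\times X_3)\times X_4\big)=-2\big(X_1\cdot(X_2\times X_3)\big)X_4$$

shows that $\mathcal R$ contains all scalar triple products of elements of $\mathfrak L_{ijk}$.

Let $\Delta=g_i\cdot(g_j\times g_k)>0$. The triple product of the three generators is $\pm\Delta^2$. Their pairwise cross products are $\pm\Delta g_i,\pm\Delta g_j,\pm\Delta g_k$. Hence $\mathcal R$ contains $\Delta^2$ and $\Delta^2G_{ab}$ for $a,b\in\{i,j,k\}$. By polynomial approximation, $\mathcal R$ contains the reciprocal of each of its positive elements. It therefore contains these entries $G_{ab}$.

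Suppose $fS_{ij}\in\mathfrak L$, and put $X_1=S_{ij}$, $X_2=S_{ik}$. Then

$$X_1\times(X_2\times fX_1)=|X_1|^2fX_2-(X_1\cdot X_2)fX_1 .$$

Both $|X_1|^2>0$ and $X_1\cdot X_2$ are polynomials in the entries just considered. Hence $fS_{ik}\in\mathfrak L$.

The closed space $\{f:fS_{ij}\in\mathfrak L\}$ is thus the same for all pairs $i\ne j$. It contains $1$. Choosing suitable triples shows that it is stable under multiplication by every entry of $G$. It therefore contains all polynomials, and hence all continuous functions. Since the $S_{ij}$ with $i<j$ form a pointwise basis, the assertion about $\mathfrak L$ follows.

Finally, $n=n_{\mathbf e_1}$ and $n'=g_2/|g_2|$ are orthonormal. For $S=(\arccos f)(n'n^\top-nn'^\top)$, we have $\Pi e^S\Pi=f\,\Pi$. ∎

### B. Concatenating Infinitely Many Blocks

**Lemma 5.** Let $f_k:\mathbb P_d\to[0,1]$ be continuous, with each $f_k\Pi$ attainable. Then there is a smooth $\sigma$, vanishing near $t=0$ and tending to zero with all its derivatives, such that

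$$F(\sigma''')=\Big\{G:\sum_k(1-f_k(G))<\infty\Big\}.$$

*Proof.* Let $K_k=\{G:k^{-1}I\le G\le kI\}$. Choose the $k$th block to approximate $f_k\Pi$ within $2^{-k}$ on $K_k$, with $\|\sigma\|_{C^k}\le2^{-k}$. Concatenate the blocks, and let $T_k$ be the time at which the $k$th ends. All factors are contractions, so for $G\in K_j$ and $n>j$,

$$\Big|\,\|\Phi_G(T_n,T_j)\|-\prod_{k=j+1}^nf_k(G)\Big|\le2^{-j}.$$

If the series diverges, the product tends to zero for every $j$. Then $\lim_t\|\Phi_G(t,0)\|\le2^{-j}$ for all large $j$, so $G\notin F(\sigma''')$.

If the series converges, a large $j$ gives $\|\Phi_G(T_n,T_j)\|\ge1/2$ for all $n>j$. Thus $G\in F(\sigma''')$. ∎

### C. Main Results

Recall that an $F_\sigma$ set is a countable union of closed sets.

**Theorem 2.** As $\varphi$ ranges over bounded, piecewise continuous regressors, the sets $F(\varphi)$ are exactly:

1. $\emptyset$ and $\mathbb P_1$, if $d=1$.
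2. The sets
$$\Big\{G\in\mathbb P_2:\sum_k\big(b_k^\top e^{c_kGJ}b_k'\big)^2<\infty\Big\},\qquad b_k,b_k'\in\mathbb R^2,\ c_k\in\mathbb R, \tag{15}$$
if $d=2$.
3. All $F_\sigma$ subsets of $\mathbb P_d$, if $d\ge3$.

Each of these sets is realized by a regressor $\sigma'''$ as in Lemma 5.

*Proof.* *Item 1.* Necessity follows from Theorem 1. For realization, use Lemma 5 with $f_k=e^{-G}$ or $f_k=1$.

*Item 2, necessity.* If $\psi\in\mathcal L_2$, use the zero series. Otherwise, the $k$th determinant in (12) equals $\frac12\iint(\chi_G(t)\wedge\chi_G(s))^2\,dt\,ds$, that is,

$$\frac12\iint_{[t_k,t_{k+2}]^2}\Big(\psi(t)^\top e^{(\mathcal A(s)-\mathcal A(t))GJ}J\psi(s)\Big)^2dt\,ds .$$

The integrand is jointly continuous in $t,s,G$. Replace the integral by a Riemann sum that is accurate to $2^{-k}$ on $K_k$. This does not affect convergence of (12) at any $G$, and it produces a series of the form (15).

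*Item 2, realization.* By rescaling and splitting terms into equal copies, assume $|b_k'|=1$ and $|b_k|\le1$. Drop the index $k$, and put

$$R=G^{-1/2}e^{cGJ}G^{1/2}=e^{cS_{21}},\qquad D=\exp(-G^{1/2}bb^\top G^{1/2}).$$

By Lemma 4, the map $n_{\mathbf e_1}n_{b'}^\top R^\top DR\,n_{b'}n_{\mathbf e_1}^\top=f\,\Pi$ is attainable. Here $0\le f\le1$ and

$$1-f=\frac{1-e^{-b^\top Gb}}{b^\top Gb}\cdot\frac{(b^\top e^{cGJ}b')^2}{b'^\top G^{-1}b'},$$

with the first fraction read as $1$ when $b=0$. For fixed $G$, this is comparable to $(b^\top e^{cGJ}b')^2$, uniformly in $k$. Lemma 5 gives (15).

*Item 3, necessity.* The norm $\|\Phi_G(t,0)\|$ is continuous in $G$ and nonincreasing in $t$. Hence

$$F(\varphi)=\bigcup_{n\ge1}\bigcap_{t\ge0}\{G:\|\Phi_G(t,0)\|\ge1/n\}$$

is an $F_\sigma$ set.

*Item 3, realization.* Write the given set as an increasing union of closed sets $F_n$. Let $\delta_n(G)=\operatorname{dist}(G,F_n)$, with $\delta_n=1$ if $F_n$ is empty. The functions

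$$h_{nj}=\min(1,j\delta_n)-\min(1,(j-1)\delta_n),\qquad n,j\ge1,$$

are continuous and take values in $[0,1]$. Their sum at $G$ counts the indices $n$ with $G\notin F_n$. It is therefore finite exactly on $\bigcup_n F_n$. Enumerate the functions $1-h_{nj}$ and apply Lemmas 4 and 5. ∎

We can now answer the Problem.

**Theorem 3.** Consider the closed loop (1)–(4), with the design parameters and $\ker\Omega$ fixed. As the scenario varies, the possible sets $\mathcal T$ are exactly:

1. The empty set if $d=0$, and the sets $\emptyset$ and $(0,\infty)$ if $d=1$.
2. The sets
$$\Big\{\tau>0:\sum_k\rho_k^2\sin^2\Big(\frac{\omega_k}{\tau}+\delta_k\Big)<\infty\Big\},\qquad \rho_k,\omega_k,\delta_k\in\mathbb R, \tag{16}$$
if $d=2$.
3. All $F_\sigma$ subsets of $(0,\infty)$, if $d\ge3$.

For any cruising speed $v_0$, each set occurs in a smooth scenario where $s_p(t)-v_0t$ and $w(t)$ tend to zero with all their derivatives.

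For $d=2$, the set $\{1/\tau:\tau\in\mathcal T\}$ is empty or is the positive part of a coset of an additive subgroup of $\mathbb R$. Moreover, if $d=2$ and the follower learns in a scenario for one pair $(\Gamma,\tau)$, then in that scenario $\mathcal T$ has Lebesgue measure zero for every $\Gamma$.

*Proof.* The case $d=0$ follows from (6). For $d\ge1$, Lemma 2 identifies $\mathcal T$ with the intersection of $F(\varphi)$ and the ray $\{gG_1:g>0\}$, where $g=1/\tau$.

Every regressor from Lemma 5 comes from a scenario. To see this, put $\varsigma=\mathbf e_1^\top N\sigma$, let $w$ be the last $m-1$ components of $N\sigma'''$, and set

$$s_p=v_0t+\varsigma+h\dot\varsigma,\qquad \bar x(0)=0 .$$

Then $\bar x=[0\ \ h\ddot\varsigma\ \ \ddot\varsigma]^\top$ solves (2), so $\bar\phi=N\sigma'''$ and $\varphi=\sigma'''$.

The ray is closed in $\mathbb P_d$, so items 1 and 3 follow from Theorem 2. For $d=2$,

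$$b^\top e^{cgG_1J}b'=(G_1^{1/2}b)^\top e^{cg\sqrt{\det G_1}\,J}(G_1^{-1/2}b')=\rho\sin(\omega g+\delta),$$

where $\rho=|G_1^{1/2}b|\,|G_1^{-1/2}b'|$ and $\omega=c\sqrt{\det G_1}$. Every triple $(\rho,\omega,\delta)$ with $\rho\ge0$ occurs. This proves item 2.

If $g_0$ is a failing reciprocal, then $g>0$ is one exactly when $g-g_0$ belongs to

$$\mathcal H=\Big\{s\in\mathbb R:\sum_k\rho_k^2\sin^2(\omega_ks)<\infty\Big\}.$$

This assertion, and the fact that $\mathcal H$ is a group, both follow from $|\sin(a\pm b)|\le|\sin a|+|\sin b|$.

Finally, suppose $\mathcal T$ has positive measure for some $\Gamma$. By Steinhaus' theorem, a measurable subgroup of $\mathbb R$ with positive measure is $\mathbb R$. The series (16) therefore converges for all $g>0$. By Baire's theorem, it is bounded on some interval $[g_0,g_0+\varepsilon]$.

Then $\sum_k\rho_k^2\sin^2(\omega_ks)$ is bounded on $[0,\varepsilon]$. Integrating in $s$ gives

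$$\sum_k|b_k|^2|b_k'|^2\min(1,c_k^2)<\infty .$$

For each $G\in\mathbb P_2$, we have $\|e^{cGJ}-I\|\le M_G\min(1,|c|)$. The sequences $(b_k^\top e^{c_kGJ}b_k')_k$ for any two gains thus differ by a square-summable sequence. Hence $F(\varphi)=\mathbb P_2$, and the follower fails for every pair $(\Gamma,\tau)$. ∎

**Remark 3** (How many samples are needed). Learning is independent of $\tau$ in every scenario if and only if $\operatorname{rank}\Omega\ge m-1$. At rank $m-2$, randomization can replace the missing sample: multiply any $\Gamma$ by a positive random scalar that has a density. Each given vehicle then learns with probability one, provided some vehicle can learn with some gain. At smaller rank there is no such guarantee. Theorem 2 gives scenarios in which exactly one effective gain matrix succeeds.

The constructions use increasingly high frequencies. The next result shows that unbounded bandwidth is necessary.

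**Theorem 4.** Suppose $\varphi$ differs by an $\mathcal L_1$ signal from the restriction of a bounded function on $\mathbb R$ whose Fourier transform has compact support. Then, for every $d\ge1$, $\mathcal T$ is empty or equals $(0,\infty)$.

*Proof.* By Lemma 1, the $\mathcal L_1$ term does not affect $F(\varphi)$, so we discard it. Let $\psi_0$ be the bounded solution of $\dot\psi_0=-\psi_0+\varphi$ on $\mathbb R$. Then $\psi-\psi_0$ decays exponentially. Also $\varphi=k*\psi_0$, where $k$ is a Schwartz function whose transform equals $1+\mathrm i\omega$ near the spectrum of $\varphi$.

Take a nonconvergent solution of (8). It has $\dot\vartheta\in\mathcal L_2$, and (10) gives $\psi_0^\top\vartheta\in\mathcal L_2$. Extend $\vartheta$ to a Lipschitz function that vanishes on $(-\infty,-1]$. Then

$$\varphi(t)^\top\vartheta(t)=\big(k*(\psi_0^\top\vartheta)\big)(t)+\int k(s)\,\psi_0(t-s)^\top\big(\vartheta(t)-\vartheta(t-s)\big)\,ds .$$

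Since $\|\vartheta-\vartheta(\cdot-s)\|_2\le|s|\,\|\dot\vartheta\|_2$, both terms belong to $\mathcal L_2$.

For any $\lambda>0$, the pair $(\xi/\lambda,\vartheta)$ solves (9) with gain $\lambda G$ and $f=(\lambda^{-1}-1)B\varphi^\top\vartheta\in\mathcal L_2$. Lemma 1 gives $\lambda G\in F(\varphi)$, and Lemma 2 completes the argument. ∎

## VI. Examples

The following examples are direct consequences of the theorems.

*1) One parameter and no samples.* Here $\bar\phi$ is the jerk of the reference model. By Lemma 2 and Theorem 1, the plain MRAC design of [1] learns if and only if

$$\frac{s}{(s+1)(hs+1)}[a_p]\notin\mathcal L_2 .$$

This holds for $a_p=(1+t)^{-1/2}\sin t$. Every follower then learns, although the predecessor approaches a constant speed and PE is absent.

*2) Two parameters and no samples.* Repeat the term $\sin^2(\pi/\tau)$ infinitely often in (16). This gives one predecessor trajectory and one load signal under which a vehicle fails exactly when $1/\tau$ is an integer.

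*3) Three parameters and one sample.* Consider a platoon with identical design parameters, bounded leader acceleration and a common load $w\in\mathbb R^2$. Suppose each follower has stored one sample with nonzero jerk, taken at $w=0$. Then $d=2$ and $\varphi=w$ for every follower.

The time constants $0.05,\ 0.1,\ 0.3,\ 0.25$ used in [1, Table I] have reciprocals $20,\ 10,\ 10/3,\ 4$. The last two generate the coset $4+\frac23\mathbb Z$, which contains the first two. Whatever the bounded load is, if followers 3 and 4 fail, then followers 1 and 2 fail as well.

*4) Four parameters and one sample.* Add a third load component to the preceding platoon, so that $d=3$. Any prescribed subset of the four followers can now be exactly the set that fails. There is also a load under which a vehicle learns exactly when its time constant is irrational.

## VII. Conclusions

For MRAC-CL with fixed exact samples and bounded exogenous signals, we determined every way in which global parameter convergence can depend on the unknown powertrain gain. There is no dependence with at most one unrecorded direction. With two, the dependence is arithmetic and obeys an all-or-almost-none law. With three or more, the only restriction on the failure set is that it be $F_\sigma$. Spacing regulation holds in all cases. Noisy samples and samples replaced during operation are not covered and remain to be studied.
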